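# On the memory and the batch size of stochastic approximation methods for structured bi-level optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many variables a stochastic approximation method must store, and how many terms of the inner sum it must sample at each step, for its equilibria to be stationary points of a bi-level problem. Let the inner problem have $m$ unknowns, and let the method store $k$ real variables besides the outer one and sample $b$ terms. When the inner problem is a strongly monotone equation, a method with an exact regular equilibrium exists if and only if $k\ge m$ and $k+b\ge 2m$. When it is a strongly convex minimization, the same condition is sufficient and is necessary up to an additive term $\min\{k-m,b\}$, which can be dropped when $b=1$. In particular, the second vector of inner size carried by current single-loop methods is essentially unavoidable with small batches, and can be removed exactly when $b\ge m$. With one variable more than the minimum, our methods converge almost surely from every starting point. Nearly the same lower bounds hold for tuning one regularization parameter in logistic regression.

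## 1 Introduction

The subject of this article is the bi-level problem

$$\min_{x\in\mathbb R^n}\ \Phi(x)=F(y(x))\qquad\text{s.t.}\qquad y(x)=\operatorname*{argmin}_{y\in\mathbb R^m}\ \sum_{j=1}^J p_jG_j(x,y),\tag{1}$$

where $F=\frac1N\sum_iF_i$ and the positive weights $p_j$ sum to one. With $E_j=\nabla_yG_j$, the inner level reads

$$E(x,y(x))=0,\qquad E=\sum_jp_jE_j.\tag{2}$$

We also treat (2) when the $E_j$ are not gradients, as happens when the inner level is a game or a fixed point equation.

When $J$ is very large, one wants to move $x$ after looking at only a few inner terms. Couellan and Wang [7] analyze such a method. They point out that an unbiased estimate of $\nabla\Phi$ is hard to obtain, and assume instead that the mean of the estimate is a direction of sufficient decrease. This leaves open whether such an estimate exists in general.

Later methods pay for accuracy in one of two ways. Some keep only the inner iterate and spend more samples, either on a truncated Neumann series [13, 15], which leaves a bias, or on random batches of unbounded size [4]. Others use small batches and store a second vector in $\mathbb R^m$, which is an adjoint variable [2, 8] or the solution of a perturbed inner problem [16]. The known lower bounds, such as [6, 18], count the total number of queries. They do not say whether either payment is needed, or how one trades against the other. We address both questions.

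**Assumptions:**

- A1 Each $F_i$ is $C^3$ with bounded derivatives of orders one to three, and $F$ is bounded below.
- A2 Each $E_j$ is $C^3$ with bounded derivatives of orders one to three, and the differences $E_j-E_l$ are bounded.
- A3 The symmetric part of each $\partial_yE_j$ is uniformly positive definite.
- A4 Each $E_j$ is of the form $\nabla_yG_j$.

We fix $F$, and call *problem* a finite weighted family of terms satisfying A2 and A3. Assumption A4 singles out (1). When it is in force, all problems considered are required to satisfy it. The distance between two problems is the $\ell_1$ distance between their weights, an absent term having weight zero.

A *$(k,b)$-scheme* is a Robbins–Monro recursion [19]

$$w_{t+1}=w_t-\alpha_t\,\psi(w_t;E_{j_1},\dots,E_{j_b};\omega_t),\qquad w=(x,z)\in\mathbb R^n\times\mathbb R^k.\tag{3}$$

The indices are drawn independently with law $p$ at each step, and $\omega_t$ is independent internal randomness. The rule $\psi$ may use the whole function $F$ and the whole of each sampled term in any way. For example, it may solve sampled inner problems exactly, as in [7]. It has no other access to the problem. We only ask that its average $\bar\psi$ over $\omega_t$ be $C^1$ in $w$. The mean field

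$$h(w,p)=\sum_{j_1,\dots,j_b}p_{j_1}\cdots p_{j_b}\,\bar\psi(w;E_{j_1},\dots,E_{j_b})\tag{4}$$

is then a polynomial of degree at most $b$ in the weights.

An *equilibrium* is a zero $\bar w$ of $h(\cdot,p)$. It is *regular* if $\partial_wh$ is invertible there. It is *stable* if all eigenvalues of $\partial_wh$ have positive real part, which is the usual hypothesis for local rates of convergence. It is *exact* if, for all sufficiently close problems, every equilibrium in a fixed neighborhood of $\bar w$ satisfies $\nabla\Phi(x)=0$.

Our main result concerns a nondegenerate local minimizer of $\Phi$ at which $\nabla F\neq0$. For (2), a $(k,b)$-scheme with an exact regular equilibrium at that point exists if and only if

$$k\ge m\qquad\text{and}\qquad k+b\ge 2m.\tag{5}$$

Thus the inner iterate cannot be exchanged for any number of samples, and beyond it one sample is worth exactly one stored variable. For (1), condition (5) is sufficient, and we prove that

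$$k\ge m\qquad\text{and}\qquad k+b+\min\{k-m,\,b\}\ge 2m\tag{6}$$

is necessary. For (1) we obtain the necessity of (5) itself only at the two ends, $k=m$ and $b=1$. This already shows that the $2m$ variables of [8] are optimal up to one, and that every scheme with batch size $b$ needs at least $2m-2b$. We also settle the question left by [7]. No rule based on a bounded batch guarantees sufficient decrease, and if the exact inner solution is supplied, $m$ samples are necessary and sufficient.

Several ideas come from earlier work. The polynomial form of (4) goes back to Halmos [14]. Counting the auxiliary quantities and observations needed to identify a statistic is the subject of elicitation complexity [11, 5]. Determinantal weights were used by Dereziński and Mahoney [9] to remove the bias of inverse Hessians. Our main tool, Proposition 2.2, bounds the number and the degree of equations that force a matrix to be singular. For linear equations it is close to a theorem of Dieudonné [10], and related decompositions of polynomials are studied in [12, 17]. We do not know of an earlier statement of it. Its proof uses a maximum principle in the spirit of Andreotti and Grauert [1].

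Section 2 contains the sensitivity formulas and the algebraic bound. Section 3 proves the necessary conditions. Section 4 constructs the schemes and proves their convergence. Section 5 treats regularized risk minimization, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Bi-level differentiation

Write $H=\partial_yE$, $C=\partial_xE$ and $g=\nabla F$, and let $C_i$ be the columns of $C$. By A3, equation (2) has a unique solution. The implicit function theorem gives, at $(x,y(x))$,

$$S(x,p):=\nabla\Phi(x)=-C^\top v,\qquad H^\top v=g.\tag{7}$$

Keep $x$ fixed and replace $E$ by $E+\epsilon\Gamma$. The derivative of $S_1=-g^\top H^{-1}C_1$ at $\epsilon=0$ is

$$I_p(\Gamma)=\beta^\top\Gamma-v^\top\partial_{x_1}\Gamma+v^\top(\partial_y\Gamma)u,\qquad u=H^{-1}C_1.\tag{8}$$

Here $\Gamma$ and its derivatives are evaluated at $(x,y(x))$. The vector $\beta$ accounts for the displacement $-H^{-1}\Gamma$ of $y(x)$ and does not depend on $\Gamma$.

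### 2.2 Equations of low degree for singular matrices

In this subsection all spaces are complex and matrices carry the Frobenius norm. The conjugate transpose is denoted by $*$.

Let $Y$ be an irreducible algebraic subset of codimension $e$ in a Hermitian space $\mathcal N$. Let $R$ be a vector-valued polynomial of degree at most $D$ that does not vanish identically on $Y$. A *limit pair* is a point of the closure of $\{(sB,s'R(B)):B\in Y,\ s,s'\in\mathbb C\}$.

**Lemma 2.1** *There is a limit pair $(B_0,R_0)$, with $\|B_0\|\le1$ and $\|R_0\|=1$, that has the following property. For every subspace $\mathcal U\subset\mathcal N$ of dimension greater than $e$, there are $q\geq1$ and a holomorphic curve of limit pairs*

$$(B_0,R_0)+t^q(\dot B,\dot R)+O(t^{q+1}),\qquad 0\ne\dot B\in\mathcal U,$$

*such that the component $\dot R^\perp$ of $\dot R$ orthogonal to $R_0$ satisfies*

$$\|\dot R^\perp\|^2\le D\|\dot B\|^2.\tag{9}$$

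**Proof** Let $\hat Y\subset\mathbb C\times\mathcal N$ be the closure of $\{(s,sB):B\in Y,\ s\in\mathbb C\}$. It is an irreducible cone of codimension $e$. Let $\hat R(s,B)=s^DR(B/s)$ be the homogenization of $R$. The function

$$\varphi(s,B)=\frac{\|\hat R(s,B)\|^2}{(|s|^2+\|B\|^2)^D}$$

is invariant under scaling. It therefore attains a positive maximum on $\hat Y\setminus\{0\}$ at a unit vector $(s_0,B_0)$. Multiply $R$ by a constant so that $R_0=\hat R(s_0,B_0)$ has norm one.

The intersection of $\hat Y$ with $\{s_0\}\times(B_0+\mathcal U)$ has positive dimension at $(s_0,B_0)$. It contains a nonconstant holomorphic curve $(s_0,B(t))$ through this point. The curve of limit pairs is $(B(t),\hat R(s_0,B(t)))$, and $q$ is the order of $B(t)-B_0$.

Let $a(t)=a_0+t^q\dot a+O(t^{q+1})$ be any holomorphic vector with $\|a_0\|=1$. Write $a(t)=\gamma(t)(a_0+a^\perp(t))$ with $a^\perp(t)\perp a_0$. Since $\log|\gamma|$ is harmonic and vanishes at $0$, the mean of $\log\|a\|^2$ over $|t|=\varrho$ is $\varrho^{2q}\|\dot a^\perp\|^2+o(\varrho^{2q})$. Apply this to the numerator and to the denominator of $\varphi$. The mean of $\log\varphi$ cannot exceed its value at $t=0$, which gives (9). ∎

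Let $\mathcal M_m$ be the space of $m\times m$ matrices

$$M=\begin{pmatrix}A&\xi\\ \eta^\top&\theta\end{pmatrix},\qquad\theta\in\mathbb C,$$

and let $\mathcal M_m^s$ be the subspace in which the block $A$ is symmetric.

**Proposition 2.2** *Let $\mathcal M$ be $\mathcal M_m$ or $\mathcal M_m^s$, and let $M_0\in\mathcal M$ be singular with invertible block $A_0$. Let $f_1,\dots,f_r$ be polynomials on $\mathcal M$ of degree at most $b$ that vanish at $M_0$. Suppose that*

$$\det M=\sum_{i=1}^r\lambda_i(M)f_i(M)\tag{10}$$

*near $M_0$, with holomorphic $\lambda_i$. Then:*

1. *if $\mathcal M=\mathcal M_m$, we have $r+b\ge m+1$;*
2. *if $\mathcal M=\mathcal M_m^s$, we have $2r+b\ge m+2$ and $r+2b\ge m+1$, and also $r\ge m$ when $b=1$.*

**Proof** Adding combinations of the other rows to the last row, and likewise for columns, preserves $\mathcal M$, the determinant and all degrees. We may therefore assume $M_0=\operatorname{diag}(A_0,0)$. The differential of $\det$ at $M_0$ is nonzero, so $\lambda(M_0)\ne0$. After a linear recombination of the $f_i$, we have $\lambda(M_0)=(1,0,\dots,0)$.

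Put $f=f_1$ and $d=b-1$, and consider the germ at $M_0$

$$Z=\{f_1=\dots=f_r=0,\ \lambda_2=\dots=\lambda_r=0\}.$$

By (10), on $Z$ the determinant vanishes and its gradient equals $\lambda_1\nabla f$. The gradient of the determinant describes the kernels of $M$, so on $Z$ these kernels are given by polynomials of degree at most $d$.

We use this three times. Each time we choose a subspace $\mathcal N\subset\mathcal M$ containing $M_0$, and let $Y$ be the Zariski closure of an irreducible component of $Z\cap\mathcal N$. Its codimension in $\mathcal N$ is at most $2r-1$. We then choose a polynomial $R$ with $R(M_0)\ne0$. The relations between $B$ and $R$ stated below are algebraic and invariant under scaling, so they hold for all limit pairs.

*(a) General matrices.* Take $\mathcal N=\mathcal M_m$, $B=M$ and $R=\nabla f$. Then $R=uv^\top$ with $Bv=0$ and $B^\top u=0$.

*(b) Symmetric matrices.* In $\mathcal M_m^s$, take $\mathcal N=\{\xi=\eta\}$ and $B=M$, and let $R$ be the symmetric gradient of $f|_{\mathcal N}$. Then $R=vv^\top$ with $Bv=0$.

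*(c) Two kernel vectors.* In $\mathcal M_m^s$, take $\mathcal N=\{\theta=0\}$ and write its elements as $(m-1)\times(m+1)$ matrices $B=[A\ \ \xi\ \ \eta]$. With $v=-A^{-1}\xi$ and $u=-A^{-1}\eta$, on $Z$ we have

$$\mathrm d(\det M)=\det A\,\big(\mathrm d\theta+u^\top \mathrm d\xi+v^\top \mathrm d\eta+u^\top \mathrm dA\,v\big).$$

Hence the polynomial matrix

$$W=\begin{pmatrix}2\partial_Af&\partial_\xi f&\partial_\eta f\\ \partial_\xi f^\top&0&\partial_\theta f\\ \partial_\eta f^\top&\partial_\theta f&0\end{pmatrix}$$

is, on $Z$, a nonzero multiple of $\hat u\hat v^\top+\hat v\hat u^\top$. Here $\hat v=(v,1,0)$ and $\hat u=(u,0,1)$ both lie in $\ker B$. Let $R$ be the matrix of $2\times2$ minors of $W$, which has degree at most $2d$. Then $R=\pi\pi^\top$, where $\pi$ is the exterior product of two vectors of $\ker B$.

*The common estimate.* Apply Lemma 2.1. Let $\Pi$ denote the kernel data: the pair $(v,u)$ in (a), the vector $v$ in (b), and a basis of the plane of $\pi$ in (c). Near $R_0$ we can choose $\Pi$ as a holomorphic function of $R$, with value $\Pi_0$ made of unit vectors, orthonormal in (c). Along a curve given by the lemma, $\Pi=\Pi_0+t^q\dot\Pi+O(t^{q+1})$.

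Let $\dot\Pi^\perp$ be the part of $\dot\Pi$ orthogonal to the corresponding lines or plane. The product rule shows that $\|\dot R^\perp\|^2$ equals $\|\dot\Pi^\perp\|^2$ in (a), and $2\|\dot\Pi^\perp\|^2$ in (b) and (c). So (9) becomes

$$\|\dot\Pi^\perp\|^2\le\delta\|\dot B\|^2,\qquad\delta=d,\ \ d/2,\ \ d\quad\text{respectively.}\tag{11}$$

Differentiating the kernel relations gives $\mathcal T\dot B=-\mathcal L\dot\Pi^\perp$. In (b) and (c), the linear maps are $\mathcal TB=B\Pi_0$ and $\mathcal L\Pi=B_0\Pi$. In (a), they are $\mathcal TB=(Bv_0,B^\top u_0)$ and $\mathcal L(v,u)=(B_0v,B_0^\top u)$.

Suppose that all $a$ in a subspace $\mathcal A$ satisfy

$$\|a\|^2\le\kappa\|\mathcal T^*a\|^2,\qquad\|\mathcal L^*a\|\le\sigma\|a\|,\qquad\text{where }\kappa\delta\sigma^2<1.\tag{12}$$

Then $\dim\mathcal A\le2r-1$. Otherwise the lemma, applied to $\mathcal U=\mathcal T^*\mathcal A$, would give $\dot B=\mathcal T^*a\ne0$ with

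$$\|\dot B\|^2=|\langle a,\mathcal T\dot B\rangle|=|\langle\mathcal L^*a,\dot\Pi^\perp\rangle|\le\sigma\sqrt{\kappa\delta}\,\|\dot B\|^2<\|\dot B\|^2.$$

Since $\|B_0\|\le1$, at most $\kappa\delta$ singular values $\sigma_i$ of $B_0$ satisfy $\kappa\delta\sigma_i^2\ge1$. Let $K$ be the span of the remaining left singular vectors of $B_0$, and define $K'$ in the same way from $B_0^\top$. Both have codimension at most $\kappa\delta$. Taking the components of $a$ in these spaces ensures the second inequality of (12). It remains to ensure the first.

In (a), we have $\mathcal T^*(a,a')=av_0^*+\bar u_0a'^\top$. The two terms are orthogonal when $u_0^\top a=0$. This condition defines a subspace of $K\times K'$ on which (12) holds with $\kappa=1$. Hence $2(m-d)-1\le2r-1$, that is, $r+b\ge m+1$.

For (b) and (c) we use the identity

$$\|\operatorname{sym}(aP^*)\|^2=\tfrac12\|aP^*\|^2+\tfrac12\operatorname{tr}\big(\overline{a^\top P}\;a^\top P\big),$$

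where $\operatorname{sym}X=(X+X^\top)/2$. The last term is nonnegative when $a^\top P$ is symmetric.

In (b), we have $\mathcal T^*a=\operatorname{sym}(av_0^*)$, so (12) holds on $K$ with $\kappa=2$. Hence $m-d\le2r-1$, that is, $2r+b\ge m+2$.

In (c), split $\Pi_0$ into its first $m-1$ rows $P$ and its last two rows $Q$. Then $\mathcal T^*a=[\operatorname{sym}(aP^*)\ \ aQ^*]$. Symmetry of the $2\times2$ matrix $a^\top P$ is one linear condition on $K\times K$, and under it (12) holds with $\kappa=2$. Hence $2(m-1-2d)-1\le2r-1$, that is, $r+2b\ge m+1$.

Finally, if $b=1$ then $W$ is constant. So $u=v=0$ on $Z$, and $Z\subset\{\xi=\eta=0,\ \theta=0\}$. Comparing codimensions gives $2m-1\le2r-1$. ∎

## 3 Necessary memory and batch size of bi-level stochastic approximation

We examine the set of problems that share a given equilibrium. This set has codimension at most $n+k$ and is defined by equations of degree at most $b$. We show that $m$ of its equations must be spent on fixing the inner solution, and that the others must force a determinant to vanish.

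**Theorem 3.1** *Suppose that:*

1. *Assumptions A1–A3 are satisfied,*
2. *a $(k,b)$-scheme has an exact regular equilibrium $(\bar x,\bar z)$ for some problem,*
3. *$\nabla F(y(\bar x))\ne0$ for that problem.*

*Then (5) holds. If all problems are restricted by A4, then (6) holds, and $k\ge2m-1$ when $b=1$.*

**Proof**

*Step 1: the problems sharing an equilibrium.* Enlarge the family by finitely many terms $E_1\pm\Gamma_l$, initially with weight zero. The $\Gamma_l$ are small, smooth and compactly supported, and they are gradients in $y$ under A4. We choose them so that the affine map

$$p\mapsto(E,H,C)(x,y)\tag{13}$$

is onto at $(\bar x,y(\bar x))$, where $H$ ranges over symmetric matrices under A4 and over all matrices otherwise. It is then onto at all nearby points $(x,y)$.

By regularity, the equilibrium continues to a $C^1$ function $w(p)$ of the weights. Among strictly positive weights close to the original ones, choose $p_0$ at which the rank $\rho\le n+k$ of $\partial_pw$ is maximal. Put $w_0=(x_0,z_0)=w(p_0)$.

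By the constant rank theorem, the set $X=\{p:w(p)=w_0\}$ is, near $p_0$, a connected submanifold of codimension $\rho$. Since $\partial_pw=-(\partial_wh)^{-1}\partial_ph$, its conormal space is spanned by the differentials of the polynomials $h_i(w_0,\cdot)$. These polynomials vanish on $X$. By exactness, so does $S(x_0,\cdot)$.

*Step 2: the inner solution is constant on $X$.* Let $y_p$ be the inner solution at $x_0$ for $p\in X$. For a small compactly supported $\Gamma$, move weight $\epsilon\ge0$ from $E_1$ to the new term $E_1+\Gamma$. For small $\epsilon$ the equilibrium $w_0$ continues, and $S_1$ vanishes along the continuation. Differentiating at $\epsilon=0$ gives

$$I_p(\Gamma)=\ell(p)^\top\,\partial_\epsilon h(w_0,p,0),\qquad\ell(p)^\top=(\partial_xS_1,\,0)\,(\partial_wh)^{-1}.\tag{14}$$

The vector $\ell(p)$ does not depend on $\Gamma$, and $\partial_\epsilon h$ is a polynomial of degree at most $b$ in $p$. Therefore all the functions $p\mapsto I_p(\Gamma)$ on $X$ lie in one finite-dimensional space. It is spanned by the products of the components of $\ell$ with the monomials of degree at most $b$.

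Suppose that $y_p$ is not constant on $X$. Then for any $s$ there are $p_1,\dots,p_s\in X$ with distinct inner solutions. Let $v_i\ne0$ be their adjoint vectors (7). Take $\Gamma_i$ to be a small multiple of

$$\nabla_y\big[\chi_i(x,y)\,(x_1-x_{0,1})\,v_i^\top(y-y_{p_i})\big],$$

where the cutoffs $\chi_i$ have disjoint supports and $\chi_i=1$ near $(x_0,y_{p_i})$. By (8), the matrix $(I_{p_i}(\Gamma_l))_{i,l}$ is diagonal and invertible. As $s$ is arbitrary, this contradicts finite dimensionality. Hence $y_p=y_0$ on $X$.

*Step 3: reduction to a determinant.* By Step 2, $X$ lies in the affine space $\Lambda_0=\{p:E(x_0,y_0)=0\}$, which has codimension $m$. On $\Lambda_0$ the vector $g=\nabla F(y_0)\ne0$ is fixed, and the functions $S_i=-g^\top H^{-1}C_i$ are rational. Their differentials are independent because (13) is onto. They vanish on $X$, so $\rho\ge m+n$. This proves $k\ge m$.

Put $r=\rho-m-n+1$, so that $1\le r\le k-m+1$. Choose $f_1,\dots,f_r$ among the $h_i(w_0,\cdot)$ so that the differentials of $S_2,\dots,S_n,f_1,\dots,f_r$ form a basis of the conormal space of $X$ in $\Lambda_0$ at $p_0$. These functions are part of a system of analytic coordinates on $\Lambda_0$, and their common zero set is locally $X$. Since $S_1$ vanishes on $X$,

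$$S_1=\sum_{i=1}^r\lambda_if_i+\sum_{i=2}^n\lambda_i'S_i\tag{15}$$

near $p_0$, with analytic coefficients.

Rotate the inner coordinates so that $g=\|g\|e_m$. Let $M$ be the matrix $H$ with its last column replaced by $C_1$. Cramer's rule gives

$$S_1=-\|g\|\,\frac{\det M}{\det H}.\tag{16}$$

For $i\ge2$, let $u_i$ be the value of $H^{-1}C_i$ at $p_0$. The conditions $C_i=Hu_i$ are affine in $p$ and leave $(H,C_1)$ free. They also force $S_i=-g^\top u_i=0$. Within these conditions, choose an affine subspace $\Lambda\subset\Lambda_0$ through $p_0$ on which $p\mapsto M$ is a bijection onto the real points of $\mathcal M_m$, or of $\mathcal M_m^s$ under A4.

On $\Lambda$, equations (15) and (16) give an identity of the form (10). It extends to a complex neighborhood, and the leading block of $M$ is invertible by A3. Proposition 2.2 and the bound $r\le k-m+1$ now give $k+b\ge2m$ in the general case. Under A4 they give $b+2(k-m)\ge m$ and $2b+(k-m)\ge m$, which together are (6), as well as $k\ge2m-1$ when $b=1$. ∎

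**Note on assumption (2) in Theorem 3.1.** The proof only uses equilibria obtained by continuation, whose Jacobians are close to the original one. Suppose that a scheme violates the bounds and has a stable equilibrium with $\nabla F\neq0$. Then on some arbitrarily close problem it has a stable equilibrium at which $\nabla\Phi\ne0$. By continuity the weights can be taken rational, and hence uniform after repeating terms. The theorem does not cover degenerate equilibria or random batches of unbounded size.

We next turn to the sufficient decrease condition of [7], for which no regularity is needed. Let $n=1$, and let $\bar x$ be stationary for a problem with $\nabla F(y(\bar x))\ne0$. We say that an estimate $\tilde g$ *gives descent* if $\mathbb E[\tilde g]\,\Phi'(\bar x)>0$ for all sufficiently close problems with $\Phi'(\bar x)\ne0$. This is weaker than sufficient decrease on those problems.

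**Corollary 3.2** *Under A1–A4:*

1. *for no $b$ does an estimate computed from $\bar x$, $F$ and $b$ sampled terms give descent;*
2. *if the exact value $y(\bar x)$ is also supplied, an estimate giving descent exists if and only if $b\ge m$.*

**Proof** Move a small weight from $E_1$, in equal parts, to the terms $E_1\pm\Gamma_l$ of Step 1. This leaves $E$ unchanged. Write $h=\mathbb E[\tilde g]$.

For the first claim, let $\mathcal Z$ be the set of close problems that contain all these terms, satisfy $S=0$ at $\bar x$, and have an inner solution close to the original one. At each of them $S$ has a nonzero differential in the weights and changes sign. The polynomial $h$ therefore vanishes there, to some order between $1$ and $b$.

Choose $p_0\in\mathcal Z$ of minimal order $o$, and a direction $\nu$ in its space of weights with $\partial_\nu^oh(p_0)\ne0$. The polynomial $h'=\partial_\nu^{o-1}h$ has a nonzero differential at $p_0$. By minimality, it vanishes at every problem of $\mathcal Z$ that contains the terms of $p_0$. Hence $\mathrm dS=\ell(p)\,\mathrm dh'$ along the hypersurface $X=\{S=0\}$ near $p_0$, including in the direction of any new term. This is (14) with $h'$ in place of $h$.

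By Step 2, the inner solution is constant on $X$. The first paragraph of Step 3 then gives $X$ codimension at least $m+1$, a contradiction.

For the second claim, the supplied inner solution is constant on $\Lambda$. There $h$ is a nonzero polynomial in $M\in\mathcal M_m^s$ of degree at most $b$. By (16), it vanishes on an open piece of the real hypersurface $\theta=\eta^\top A^{-1}\xi$. It is therefore divisible by the irreducible polynomial $\det M$, so $b\ge m$.

Conversely, $\det H\cdot\Phi'=-C^\top\operatorname{adj}(H^\top)g$ has degree $m$ in $(H,C)$. As explained in the next section, it has an unbiased estimate from $m$ samples. ∎

## 4 Convergence of the bi-level determinantal methods

The schemes store part of the adjoint vector and eliminate the rest by Cramer's rule. The denominator is a positive determinant, so clearing it changes only the speed of the mean dynamics.

In this section $H$, $C$ and $g$ are evaluated at the current point $(x,y)$. For $U\in\mathbb R^{m\times q}$ of full column rank and $s\in\mathbb R^m$, put

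$$\Delta=\det(U^\top H^\top U),\qquad\tilde v=s+U(U^\top H^\top U)^{-1}U^\top(g-H^\top s),$$

$$P_x=-\Delta\,C^\top\tilde v,\qquad P_v=\Delta\,(H^\top\tilde v-g).$$

When $q=0$ we set $\Delta=1$ and $\tilde v=s$. By A3 we have $\Delta>0$, and by construction $U^\top P_v=0$.

Both $P_x$ and $P_v$ are affine in $g$ and polynomial in $(H,C)$. Their degree in $(H,C)$ is at most $q+1$, and at most $q$ when $s=0$. A polynomial of degree at most $b$ in $(H,C)$ has an unbiased estimate from $b$ samples: in each monomial, evaluate the $l$-th factor on the $l$-th sampled term. Replacing also $g$ by an independent $\nabla F_i$ gives estimates $\hat P_x$ and $\hat P_v$.

For $1\le b\le m$ we use two versions, each with auxiliary state $(y,\zeta)$.

- **Version A** ($k=2m-b$): $\zeta\in\mathbb R^{m-b}$, $U=[e_1,\dots,e_{b-1},(0,\zeta,1)]$, $s=0$, and $\mathcal I=\{b,\dots,m-1\}$.
- **Version B** ($k=2m-b+1$): $\zeta\in\mathbb R^{m-b+1}$, $U=[e_1,\dots,e_{b-1}]$, $s=(0,\zeta)$, and $\mathcal I=\{b,\dots,m\}$.

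Version B with $b=1$ is the method SOBA of [8]. Version A with $b=m$ stores only $x$ and $y$.

**Algorithm 1** Bi-level determinantal method

> Choose $x_0,y_0,\zeta_0$, a ratio $\tau>0$ and steps $\alpha_t>0$
> **for** $t=0,1,\dots$ **do**
> &emsp; Draw $i$ uniformly and $j_1,\dots,j_b$ with law $p$, all independently
> &emsp; Compute $\hat P_x$ and $\hat P_v$ at $(x_t,y_t,\zeta_t)$
> &emsp; $x_{t+1}\leftarrow x_t-\tau\alpha_t\hat P_x$
> &emsp; $y_{t+1}\leftarrow y_t-\alpha_tE_{j_1}(x_t,y_t)$
> &emsp; $\zeta_{t+1}\leftarrow\zeta_t-\alpha_t(\hat P_v)_{\mathcal I}$
> **end for**

The mean field is $h=(h_x,h_y,h_\zeta)=(\tau P_x,\,E,\,(P_v)_{\mathcal I})$.

**Theorem 4.1** *Suppose that:*

1. *Assumptions A1–A3 are satisfied,*
2. *$\nabla\Phi(\bar x)=0$ and $\nabla^2\Phi(\bar x)$ is positive definite,*
3. *the adjoint vector (7) at $\bar x$ has $v_m>0$.*

*Then Version A has an exact regular equilibrium at $\bar x$, and this equilibrium is stable for all sufficiently small $\tau$.*

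If $\nabla F(y(\bar x))\ne0$, the third condition holds after a signed permutation of the inner coordinates. Surplus samples can be ignored, and surplus variables can be made to decay to zero. Hence the theorem proves that (5) is sufficient.

**Proof** At any equilibrium of any problem, $E=0$ and $(P_v)_{\mathcal I}=0$. Together with $U^\top P_v=0$, this gives $P_v=0$. Hence $y=y(x)$, $\tilde v=v$ and $0=P_x=\Delta\nabla\Phi(x)$. So every equilibrium is exact.

For $x$ near $\bar x$, take $y=y(x)$ and $\zeta=v_{\mathcal I}/v_m$. Then $v$ lies in the range of $U$, so $\tilde v=v$ and

$$h=(\tau\Delta\nabla\Phi(x),\,0,\,0).\tag{17}$$

At $x=\bar x$ this is an equilibrium. The Jacobian of $(h_y,h_\zeta)$ with respect to $(y,\zeta)$ is block triangular there, with diagonal blocks $H$ and $\partial_\zeta h_\zeta$.

A variation $\dot\zeta\ne0$ changes $\tilde v$ by a vector $\dot v\in v_m(0,\dot\zeta,0)+\operatorname{range}U$, which is nonzero. Since $P_v=0$ at the equilibrium, differentiating $U^\top P_v=0$ gives $U^\top H^\top\dot v=0$. Therefore

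$$\dot\zeta^\top(\partial_\zeta h_\zeta)\dot\zeta=\frac{\Delta}{v_m}\,\dot v^\top H^\top\dot v>0.$$

Both diagonal blocks thus have eigenvalues with positive real part.

By (17), the Schur complement of this Jacobian in $\partial_wh$ is $\tau\Delta\nabla^2\Phi(\bar x)$. The equilibrium is therefore regular. As $\tau\to0$, $k$ eigenvalues of $\partial_wh$ tend to those of the two blocks. The other $n$, divided by $\tau$, tend to those of $\Delta\nabla^2\Phi(\bar x)$. This proves stability. ∎

One more variable gives global convergence, and when $b=m$ it is not even needed. No assumption of sufficient decrease or of vanishing variance is made.

**Theorem 4.2** *Suppose that:*

1. *Assumptions A1–A3 are satisfied,*
2. *Algorithm 1 is run in Version B with any $1\le b\le m$, or in Version A with $b=m$,*
3. *$\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

*Then there is $\tau_0>0$, depending on the problem and on $b$, such that for $\tau\le\tau_0$ and every starting point,*

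$$\nabla\Phi(x_t)\to0\quad\text{and}\quad y_t-y(x_t)\to0\qquad\text{almost surely.}$$

**Proof** Below, $c$ and $L$ are positive constants that may change from line to line and do not depend on $\tau\le1$. By A1–A3, the functions $\Phi$, $y(x)$ and $v(x)$ have bounded first and second derivatives. Moreover $v(x)$ is bounded and $c\le\Delta\le L$. Put

$$\delta_y=y-y(x),\qquad\delta_\zeta=\zeta-v(x)_{\mathcal I},\qquad\delta^2=\|\delta_y\|^2+\|\delta_\zeta\|^2.$$

In Version A with $b=m$, the terms involving $\zeta$ are absent.

Let $\bar v=H^{-\top}g$ at the current point, so that $\|\bar v-v(x)\|\le L\|\delta_y\|$. In Version A we have $\tilde v=\bar v$. In Version B, the vector $\tilde v-\bar v$ equals $\zeta-\bar v_{\mathcal I}$ on $\mathcal I$, while $H^\top(\tilde v-\bar v)$ vanishes outside $\mathcal I$. Hence

$$(\zeta-\bar v_{\mathcal I})^\top h_\zeta=\Delta\,(\tilde v-\bar v)^\top H^\top(\tilde v-\bar v)\ge c\|\tilde v-\bar v\|^2\ge c\|\zeta-\bar v_{\mathcal I}\|^2.$$

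Since $\|h_\zeta\|\le L\|\tilde v-\bar v\|$, this also gives $\|\tilde v-\bar v\|\le L\|\zeta-\bar v_{\mathcal I}\|$. In both versions, then, $\|\tilde v-v(x)\|\le L\delta$, and

$$\delta_y^\top h_y\ge c\|\delta_y\|^2,\qquad\delta_\zeta^\top h_\zeta\ge c\|\delta_\zeta\|^2-L\|\delta_y\|^2,$$

$$\nabla\Phi^\top h_x\ge\tau\big(c\|\nabla\Phi\|^2-L\delta^2\big),\qquad\|h_x\|\le L\tau\big(\|\nabla\Phi\|+\delta\big).$$

Fix $\gamma\geq1$ so large that $\gamma\delta_y^\top h_y+\delta_\zeta^\top h_\zeta\ge c\delta^2$, and set

$$V=\Phi(x)-\inf\Phi+\gamma\|\delta_y\|^2+\|\delta_\zeta\|^2.$$

Every sampled direction has norm at most $L(1+\delta)$. In particular, the step $\varrho=\|x_{t+1}-x_t\|$ is at most $L\tau\alpha_t(1+\delta)$.

The motion of the targets $y(x)$ and $v(x)$ contributes to $V$ in two ways. Its first-order part contributes at most $L\tau\alpha_t\delta(\|\nabla\Phi\|+\delta)$ in conditional mean. Its Taylor remainder contributes at most

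$$L\delta\min\{\varrho,\varrho^2\}\le L\alpha_t^2+L\tau\alpha_t\delta^2,$$

as one sees by separating the cases $\delta\le1$ and $\delta>1$. All other second-order terms are at most $L\alpha_t^2(1+\delta^2)$. For small $\tau$, Young's inequality gives

$$\mathbb E[V_{t+1}\mid w_t]\le(1+L\alpha_t^2)V_t+L\alpha_t^2-c\,\alpha_t\big(\tau\|\nabla\Phi(x_t)\|^2+\delta_t^2\big).$$

By the Robbins–Siegmund theorem [20], a nonnegative process satisfying such an inequality with $\sum\alpha_t^2<\infty$ converges almost surely, and the subtracted terms are almost surely summable. Put $\chi_t=\|\nabla\Phi(x_t)\|+\delta_t$. Almost surely, $\sum\alpha_t\chi_t^2<\infty$ and $\delta_t$ is bounded, so that $|\chi_{t+1}-\chi_t|=O(\alpha_t)$.

We finish as in [3]. Since $\sum\alpha_t=\infty$, we have $\liminf\chi_t=0$. For any $\epsilon>0$, each late crossing of $[\epsilon,2\epsilon]$ by $\chi_t$ adds a fixed positive amount to $\sum\alpha_t\chi_t^2$. There are therefore finitely many crossings, and $\chi_t\to0$. ∎

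Since $\nabla\Phi$ is bounded, $\mathbb E\|\nabla\Phi(x_t)\|\to0$ as well. The constants in this proof may grow exponentially with $b$, and we make no claim that large batches improve the running time.

## 5 Regularized empirical risk minimization

The proof of Theorem 3.1 perturbs the inner terms freely. One might hope that a method designed for a single learning model escapes the bound. We show that this is not so for the tuning problem of [7] with the logistic loss:

$$G_a(x,y)=\tfrac12\|y\|^2+x\,\phi(a^\top y),\qquad\phi(t)=\log(1+e^{-t}),\qquad x>0.\tag{18}$$

Here $a$ is a feature vector multiplied by its label, with $\|a\|\le1$, and $F$ is a smooth validation loss. The argument is local, so the global bounds of A2 play no role.

**Proposition 5.1** *Restrict all problems to terms of the form (18). Suppose that a $(k,b)$-scheme has an exact regular equilibrium with $y(\bar x)\ne0$ and $\nabla F(y(\bar x))\ne0$. Then*

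$$k\ge m\qquad\text{and}\qquad k+b+\min\{k-m,\,b\}\ge2m-1.$$

**Proof** We follow the three steps of Theorem 3.1. The functions $\phi'$ and $\phi''$ are meromorphic, with simple and double poles respectively at the odd multiples of $\mathrm i\pi$. For $y\ne0$ and symmetric $B$, consider

$$a\mapsto\phi'(a^\top y)\,\beta^\top a+\phi''(a^\top y)\,a^\top Ba.\tag{19}$$

A nonzero homogeneous polynomial cannot vanish on the hyperplane $a^\top y=\mathrm i\pi$. Hence (19) has a pole along that hyperplane unless $(\beta,B)=0$. In particular it is not constant on the real unit ball. So finitely many additional data points make $p\mapsto(E,H)$ onto, and Step 1 applies with this map in place of (13).

For Step 2, move weight to a new data point $a$. At an inner solution we have $C=-y/x\ne0$, so both $u$ and $v$ are nonzero. By (8), $I_p$ is, as a function of $a$, a constant plus a function (19) with $B=x\operatorname{sym}(uv^\top)\ne0$. By (14), these functions of $a$ lie in one finite-dimensional space as $p$ ranges over $X$.

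If $y_p$ were not constant on $X$, it would take uncountably many values. We could then select infinitely many of them, none a rational multiple of another. Each of the corresponding functions would have a polar hyperplane shared with no other, so they would be linearly independent. Thus $y_p$ is constant.

In Step 3, both $C$ and $g$ are now fixed on $\Lambda_0$, and $H$ is free. The function $S=-g^\top H^{-1}C$ has a nonzero differential, which gives $k\ge m$ and an identity (15) with $r\le k-m+1$. The vectors $C$ and $g$ are independent, because $S=0$ at $p_0$ and $H$ is positive definite.

After a congruence we may take $C=e_{m-1}$ and $g=e_m$. Then $S=\pm\det M/\det H$, where $M$ is $H$ without row $m-1$ and column $m$. This matrix ranges over the real points of $\mathcal M^s_{m-1}$. Proposition 2.2, with $m-1$ in place of $m$, gives the result. ∎

Consequently, a scheme that tunes one regularization parameter exactly with batches of size $b$ must store at least $2m-2b-1$ auxiliary numbers. For small batches, this is about twice what stochastic gradient training of the same model stores.

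## 6 Conclusions

We have determined the trade-off between memory and batch size for stochastic approximation of bi-level problems with regular equilibria. For inner equations it is exactly $k\ge m$, $k+b\ge2m$. For inner minimization it is the same at both ends, and differs by at most $\min\{k-m,b\}$ in between. The sufficient decrease condition of [7] cannot be guaranteed from a bounded batch alone. It can be guaranteed from $m$ samples once the inner solution is available, and tracking that solution is enough for almost sure convergence.

Two questions remain open. We conjecture that (5) is necessary for inner minimization as well, which would follow from the inequality $r+b\ge m+1$ on $\mathcal M_m^s$. It would also be useful to know how small the bias can be made below the threshold, as a function of $k$, $b$ and the conditioning of the inner problem.
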